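# ONE ANALYTIC CIRCUIT FOR EVERY IDENTIFIABLE CAUSAL EFFECT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact causal inference with probabilistic circuits (PCs) requires conditionals that are themselves circuits. Existing compositional methods obtain them from marginal determinism. The determinism must be chosen with the query in mind, and on continuous domains it makes the answers piecewise. We prove that these restrictions are not inherent. Every positive Hölder or analytic density on a cube of fixed dimension is approximated, at the usual rate of polynomial approximation, by a single real-analytic PC on which the ID algorithm is exact for every causal diagram and every identifiable interventional distribution. All intermediate results and answers obey the size bound of the model itself. For analytic densities in $d$ variables, size $O(\log^d(1/\varepsilon))$ suffices for error $\varepsilon$. By contrast, the weak determinism required for one backdoor query can force size $\Omega(\varepsilon^{-(d-1)/3})$. We also locate a limit of the result: if queries may condition on an outcome, exact circuits cannot be both continuous and universal.

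## 1 INTRODUCTION

An identifiable causal effect is obtained from the observational density by integration, multiplication and conditioning (Tian & Pearl, 2002; Shpitser & Pearl, 2006). Structured PCs support the first two operations. The third is a division, and a quotient of continuous circuits is in general not a circuit of any size. This matters because identification formulas integrate their quotients and may then divide again.

Wang & Kwiatkowska (2023) make division possible through marginal determinism. Anonymous (2027), our starting point, weakens that property, extends it to continuous variables, and derives the determinisms that a given query needs. Three difficulties remain in that work. The circuit must be designed around the query, the interventional distributions are piecewise in the treatment, and the constraints cost expressivity. Its authors regard the last as an intrinsic price of tractability. We ask whether exactness really has these costs.

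First, we show that it has none of them for unconditional effects in fixed dimension (Theorem 4). One analytic circuit, chosen without knowing the query, the diagram or even the causal order, is exact for all identifiable effects. It approximates as well as a polynomial of comparable size. Second, we identify the mechanism that replaces determinism. Small oscillations, shared among the variables, let us make every denominator divide its numerator (Section 4). Third, we prove that weak determinism is exponentially more expensive in the number of digits of accuracy (Theorem 9). Fourth, we show that discontinuities do become unavoidable for conditional effects (Theorem 10).

## 2 PRELIMINARIES

**Notation.** The variables are indexed by $V=\{1,\dots,d\}$ and take values $v_j\in[0,1]$. We write $\int_W$ for integration over the variables in $W$, and $p_A$ for the marginal of $p$ on $A$, with $p_\emptyset=1$. Implied constants may depend on $d$ and on the target density, but not on the accuracy.

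**Definition 1** (Circuits). *A PC is a rooted acyclic graph of sums with non-negative weights, products, and leaves, each leaf being a non-negative integrable function of one variable. The children of a sum have equal scopes and those of a product have disjoint scopes. Size is the number of edges. A PC is* flat *if it is one sum of products of leaves. It is* weakly $D$-deterministic *(Anonymous, 2027) if, at each sum whose scope meets $D$, the $D$-marginals of any two children either coincide or have disjoint supports.*

A flat PC can be arranged to respect any vtree. The next definition isolates the divisions made during identification.

**Definition 2** (Programs). *A* program *is a total order $\prec$ on $V$ and a sequence of moves. Run on a positive density $p$, it maintains a set $S$ of active variables, a set $W$ of marginalized variables, and a* factor *$c_i$ for each $i\in S$. Initially $S=V$, $W=\emptyset$ and $c_i=p(v_i\mid v_{\prec i})$. Each move removes one variable from $S$.*

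- *$\mathrm{DROP}(z)$ discards $c_z$.*
- *$\mathrm{MARG}(w)$ adds $w$ to $W$ and replaces each $c_i$ with $i\succ w$ by*
$$\int_w\prod_{k\in S,\,k\preceq i}c_k\ \Big/\ \int_w\prod_{k\in S,\,k\prec i}c_k ,$$
*where $S$ and the factors are those before the move.*

Each $c_i$ is a density in $v_i$ and depends only on $V_{\preceq i}\setminus W$. Let $\omega_i$ be the product of the factors dropped so far at variables $\preceq i$. Induction on the moves gives, for every $i\in V$,

$$\int_{W\cap V_{\preceq i}}\frac{p_{V_{\preceq i}}}{\omega_i}=\prod_{k\in S,\,k\preceq i}c_k. \tag{1}$$

Indeed, a move at a variable $\preceq i$ either divides both sides by a factor independent of $W$ or integrates both sides.

The ID algorithm returns a formula for $P(\mathbf y\mid do(\mathbf x))$ exactly when this query is identifiable in the given diagram, which may have latent confounders (Shpitser & Pearl, 2006). We run it with one topological order throughout, conditioning each variable on all its predecessors. Its distribution argument is then always the product $\prod_{i\in S}c_i$ of a program: restriction to ancestors is a sequence of MARG moves, and restriction to a c-component is a sequence of DROP moves. Every conditional it forms is a factor. Everything else is obtained from factors by $O(1)$ products and integrals.

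### 2.1 Related Work

**Causal inference by composition.** Vergari et al. (2021), Wang & Kwiatkowska (2023), Wang et al. (2024) and Anonymous (2027) all divide by means of determinism. Circuits compiled from a diagram (Darwiche, 2022) or built from conditionals (Zuidberg Dos Martires, 2024) avoid some divisions, but fix a graph or an order in advance. Backdoor adjustment is #P-hard on general structured circuits (Wang & Kwiatkowska, 2023). This is consistent with our result, which chooses the circuit and fixes $d$.

**Continuous potentials.** Mixtures of exponentials, polynomials and other basis functions are closed under products and integrals but not under division (Moral et al., 2001; Shenoy & West, 2011; Langseth et al., 2012). Their conditionals are therefore made piecewise in the parents or approximated afresh. For two variables, the densities of Sarmanov (1966) are divisible by both marginals. We know of no earlier continuous and universal class whose conditionals are all circuits, even without the nested divisions of ID.

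**Techniques.** Our construction combines additive secret sharing with the inclusion–exclusion formula behind the decomposition of Hoeffding (1948). The lower bound starts from the rectangle method (Martens & Medabalimi, 2014; Bova et al., 2016). Leland & Choi (2025) prove approximation lower bounds for deterministic circuits on discrete domains.

## 3 A Single Circuit for All Identifiable Effects

**Definition 3** (ID-closed density). *A positive density $q$ is* ID-closed at size $n$ *if PCs of size at most $n$ compute exactly $q$, every factor of every program on $q$, and every function formed by ID on $q$. The last requirement ranges over all diagrams on $V$, all their topological orders, and all identifiable queries $P(\mathbf y\mid do(\mathbf x))$.*

Let $f$ be a positive density on $[0,1]^d$. If $f$ is in the Hölder class $C^s$, $s>0$, put $\varepsilon_m=m^{-s}$. If $f$ is analytic on a neighbourhood of the cube, put $\varepsilon_m=e^{-cm}$ for a sufficiently small $c>0$ depending on $f$. These are the classical rates of Jackson and Bernstein for polynomials of degree $m$, which have $\Theta(m^d)$ coefficients (DeVore & Lorentz, 1993).

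**Theorem 4** (Exactness at the polynomial rate). *For every large $m$ there is a positive real-analytic density $q$ such that:*

1. *$\sup|q-f|=O(\varepsilon_m)$.*
2. *$q$ is ID-closed at size $O(m^d)$. All the circuits are flat and share one set of $O(m)$ analytic leaves per variable.*
3. *Each function in Definition 3 is uniformly within $O(\varepsilon_m)$ of the same function computed from $f$.*

Error $\varepsilon$ thus costs size $O(\varepsilon^{-d/s})$ or $O(\log^d(1/\varepsilon))$. Whichever diagram generated $f$, part 3 bounds the error of all its identifiable effects. Unlike the bound $O(|\mathcal C|^K)$ of Anonymous (2027), the size bound has no exponent that depends on the query.

On a periodic domain the statement has a classical form.

**Corollary 5** (Trigonometric polynomials). *If $f$ has the stated regularity on the torus, then $q$ and all the functions in Definition 3 can be taken to be trigonometric polynomials of degree $O(m)$. In particular, every conditional $q(v_A\mid v_B)$ is one.*

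## 4 Exact Division via Shared Phases

Approximating a density by a multiple of a given positive polynomial is easy. The difficulty is that the required divisors are integrals of the approximant itself, and different causal orders impose their requirements on one another. We build the marginals from small sets to large, with corrections that restore prescribed marginals without destroying divisibility.

**Phases.** We temporarily enlarge variable $j$ by finitely many angles, each carrying the uniform probability measure. From now on $\int_j$ also integrates these angles. A *phase* with nonempty scope $U\subseteq V$ is a sum $\theta=\sum_{j\in U}\theta_j$, where $\theta_j$ is an angle of variable $j$ used by no other phase.

A phase *meets* or *misses* a set according as its scope does. Removing one summand leaves no information about the sum. Hence $\int_W$ integrates $v_W$ and averages, independently, every phase that meets $W$.

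Let $\mathcal R$ be the ring of complex polynomials in the $v_j$ and the $e^{\pm i\theta}$, with $\theta$ ranging over the phases. It is a unique factorization domain, and divisibility always refers to it. An expression is *free of $W$* if it involves neither $v_W$ nor a phase meeting $W$.

**Definition 6** (Atoms). *Atoms are created in sequence. An atom $\rho$ has its own new phase $\theta_\rho$, whose scope is also called the scope of $\rho$, and has the form*
$$\rho=a_\rho+2\eta_\rho\cos\theta_\rho>0 .$$
*Here $\eta_\rho>0$ is a constant. The element $a_\rho\in\mathcal R$ is real-valued, is free of the variables outside the scope, and involves only phases of earlier atoms.*

Each atom has two useful multiples,
$$t^0_\rho=\rho\,\frac{\cos\theta_\rho}{\eta_\rho},\qquad t^1_\rho=\rho\Big(1-\frac{a_\rho\cos\theta_\rho}{\eta_\rho}\Big).$$
Their averages over $\theta_\rho$ are
$$\langle t^0_\rho\rangle=1,\quad \langle t^0_\rho/\rho\rangle=0,\quad \langle t^1_\rho\rangle=0,\quad \langle t^1_\rho/\rho\rangle=1. \tag{2}$$
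So $t^0_\rho$ is divisible by $\rho$, yet becomes $1$ as soon as any variable in its scope is integrated out. In contrast, $t^1_\rho$ survives that integration only if we first divide by $\rho$.

Fix a set $\mathcal A$ of atoms. For $\Omega\subseteq\mathcal A$ write $\rho_\Omega=\prod_{\rho\in\Omega}\rho$. For a set $\Gamma\subseteq\mathcal A$ of atoms meeting $J$, put
$$T(J,\Gamma)=\prod_{\rho\in\mathcal A\text{ meets }J}t_\rho^{[\rho\in\Gamma]},$$
where the bracket is $1$ if $\rho\in\Gamma$ and $0$ otherwise.

**Lemma 7** (Selection). *Let $h\in\mathcal R$ be free of $J$, and let every atom of $\Omega\subseteq\mathcal A$ meet $W$. Then $\int_W h\,T(J,\Gamma)/\rho_\Omega=0$ unless $\Gamma$ and $\Omega$ agree on the atoms that meet both $J$ and $W$. If they agree, the integral equals*
$$\Big(\int_W\frac{h}{\rho_{\Omega'}}\Big)\prod_{\rho\in\mathcal A\text{ meets }J,\text{ misses }W}t_\rho^{[\rho\in\Gamma]},$$
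*where $\Omega'$ consists of the atoms of $\Omega$ that miss $J$.*

The lemma lets us direct a correction at one weighted marginal and control its effect on all the others.

**Proposition 8** (Polynomial model). *For every large $m$ there is a positive density $p\in\mathcal R$ on the enlarged variables, with $\sup|p-f|=O(\varepsilon_m)$, such that every factor of every program on $p$ is a product of distinct atoms. There are $O(1)$ atoms, each of degree $O(m)$ in the $v_j$ and $O(1)$ in the phases.*

Inference on $p$ is polynomial arithmetic, and conditioning is division without remainder. Appendix A proves Lemma 7 and Proposition 8. Appendix B removes the angles by making them functions of the original variables, and obtains non-negative weights.

## 5 The Price of Determinism

For backdoor adjustment with treatment $X$ and confounders $\mathbf Z$, the method of Anonymous (2027) requires weak $D$-determinism with $D=\{X\}\cup\mathbf Z$. This requirement alone limits the rate of approximation, whatever the structure and the leaves.

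**Theorem 9** (Lower bound). *Let $|D|=n\ge2$, and let $f$ be a density with $f_D(v)\propto\exp(v^\top\Theta v)$ on $[0,1]^n$, where $\Theta_{ij}=1/(i+j-1)$. Every weakly $D$-deterministic PC computing a function $q$ with $\|q-f\|_1\le\varepsilon$ has size $\Omega(\varepsilon^{-\lceil n/3\rceil})$.*

Add an outcome with any positive analytic conditional density, so that $d=n+1$. Theorem 4 then serves all identifiable queries at size $O(\log^d(1/\varepsilon))$, while weak determinism for one query needs size $\Omega(\varepsilon^{-(d-1)/3})$. The case $n=2$ also applies to the treatment and mediator of frontdoor adjustment. The proof is in Appendix C.1.

## 6 Conditional Effects Force Discontinuities

Theorem 4 cannot be extended to all identifiable *conditional* effects. Consider the diagram $Z\to X$, $Z\to Y$, $X\to Y$, in which
$$q(y\mid do(x))=\int_z q(z)\,q(y\mid x,z),\qquad q(z\mid do(x),y)=\frac{q(z)\,q(y\mid x,z)}{q(y\mid do(x))}.$$

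**Theorem 10** (Obstruction). *Let $q$ be a continuous positive density on $[0,1]^3$. Suppose that $q(z\mid x,y)$ and $q(z\mid do(x),y)$ are both computed by finite circuits, with negative weights allowed. Then*
$$q(y\mid do(x))=\alpha(x)\beta(y)\,q(y\mid x)$$
*for some functions $\alpha,\beta$. Consequently, some positive polynomial density is not a uniform limit of such densities $q$.*

Histograms answer both queries exactly and approximate every continuous density. For this pair of queries, then, it is continuity that a universal circuit model must give up. The proof is in Appendix C.2.

## 7 Limitations and Conclusion

Our results concern representation in fixed dimension. The constants grow extremely fast with $d$, and we give no training procedure. The target must be positive on a compact box. The model need not satisfy the constraints of any diagram exactly, so two valid formulas for the same effect may differ on it by $O(\varepsilon_m)$. The angles need a continuous variable to carry them, so categorical variables are not covered as they stand. On the cube their removal uses a fixed-point argument, whereas on the torus it is explicit.

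Within this scope, exact inference of all identifiable unconditional effects needs no determinism, no discontinuities and no advance knowledge of the graph, and it retains the rate of polynomial approximation. Finding a trainable architecture that uses the same mechanism is the natural next problem.

## A The Polynomial Construction

### A.1 Atoms and formal integration

List the phases in order of creation and put $\zeta_k=e^{i\theta_k}$. Embed $\mathcal R$ in the ring of iterated Laurent series $\mathbb C[v]((\zeta_1))((\zeta_2))\cdots$, a standard setting for constant-term calculations (Xin, 2004). The $k$-th atom is $\eta\zeta_k^{-1}+a+\eta\zeta_k$. Its inverse is therefore a power series in $\zeta_k$ whose coefficients are polynomials in $a$.

The *formal integral* $E_W$ deletes all monomials containing a phase that meets $W$ and integrates the coefficients over $v_W$. It equals $\int_W$ on $\mathcal R$, satisfies $E_WE_{W'}=E_{W\cup W'}$, and is linear over series free of $W$. On quotients it may differ from $\int_W$.

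**Lemma 11.** *(a) A nonzero multiple of an atom $\delta$ involves $\theta_\delta$. In particular, if the multiple is free of $W$, then $\delta$ misses $W$. (b) Distinct atoms are coprime. (c) If $P\in\mathcal R$ and all atoms of $\Omega$ meet $W$, then $E_W(P/\rho_\Omega)\in\mathcal R$.*

*Proof.* The difference between the largest and smallest exponent of $\zeta_\delta$ adds under multiplication and equals $2$ for $\delta$. This gives (a).

A common divisor of $\delta$ and an earlier atom does not involve $\zeta_\delta$, up to a unit. It therefore divides the coefficient $\eta_\delta$, which gives (b).

For (c), first take the constant term in the phase of the latest atom $\delta\in\Omega$. The other atoms of $\Omega$ do not involve this phase. Only finitely many terms of $1/\delta$ contribute to the constant term of $P/\delta$, so that term lies in $\mathcal R$. Now induct on $|\Omega|$. □

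*Proof of Lemma 7.* Call an atom of $\mathcal A$ *common* if it meets both $J$ and $W$. Its phase is averaged by $\int_W$. This phase does not occur in $h$ or $\rho_{\Omega'}$, which are free of $J$. Nor does it occur in $t^0_\rho$ or $t^1_\rho$ when $\rho$ misses $W$.

The rest of the integrand is the product, over common atoms, of the polynomials $t_\rho^{[\rho\in\Gamma]}/\rho^{[\rho\in\Omega]}$. Average their phases from latest to earliest. At each step only one remaining polynomial involves the phase. By (2) its average is $1$ if the two brackets agree and $0$ otherwise. Finally, the $t$-factors of atoms missing $W$ come out of the integral. □

The same proof applies with $E_W$ in place of $\int_W$.

### A.2 Probes and invariants

*Proof idea.* We construct the marginals $p_A$ in order of increasing $|A|$, starting from $p_\emptyset=1$. We also track the weighted marginals that a program might form. Each is made a product of atoms, divisible by its counterparts on smaller sets.

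Atoms and phases created together with $p_A$ have *stage* $A$. Their scopes are subsets of $A$.

A *probe* is a pair $\nu=(W,\Omega)$, where $\Omega$ is a set of atoms that all meet $W$. Its *base* $B$ is the union of their scopes. Its value on $P\in\mathcal R$ is
$$Z_\nu(P)=E_W(P/\rho_\Omega)\in\mathcal R.$$
The probe is *admissible* if:

- **(A1)** $W\subseteq B$, and every atom of $\Omega$ has stage contained in $B$.
- **(A2)** $Z_\nu(p_B)=\int_W p_B/\rho_\Omega$.
- **(A3)** $Z_\nu(p_B)$ is a product of distinct atoms with stages contained in $B$.

Admissibility is determined once stage $B$ is complete. The empty probe $(\emptyset,\emptyset)$ is admissible.

Stage $A$ will create one atom for each admissible probe with $B\subsetneq A$. The number of atoms is thus bounded in terms of $d$ alone.

Write $\varepsilon=\varepsilon_m$. Let $\mathcal G$ be the finite set of functions obtained from $f$ by at most $N$ products, reciprocals and integrations, where $N$ is sufficiently large in terms of $d$. These functions are positive and have the regularity of $f$. Each is therefore within $O(\varepsilon)$ of a real polynomial of degree $m$ in the same variables. In the analytic case, this requirement fixes $c$.

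We maintain three invariants for nonempty $A$.

- **(I1)** The density $p_A\in\mathcal R$ is positive, and $\int_jp_A=p_{A\setminus j}$ for $j\in A$. Both $p_A$ and the atoms of stage $A$ involve only $v_A$ and phases with stages contained in $A$.
- **(I2)** Let $\nu$ be admissible with $B\subsetneq A$. Then $Z_\nu(p_A)=\int_Wp_A/\rho_\Omega$. This value is the product of one atom of stage $A$ and scope $A\setminus W$ with distinct atoms whose stages are proper subsets of $A$. It is divisible by $Z_\nu(p_{A\setminus y})$ for every $y\in A\setminus B$.
- **(I3)** $p_A=f_A+O(\varepsilon)$. Each atom of stage $A$ equals $g(v_A)+O(\varepsilon)$ for some $g\in\mathcal G$, and has $\eta=\varepsilon^k$ for an integer $k=O(1)$. All degrees are $O(m)$ in $v$ and $O(1)$ in the phases.

### A.3 One stage

Assume the invariants for all nonempty proper subsets of $A$. Let $\mathcal A$ be the set of atoms of those stages and let $\Delta=\rho_{\mathcal A}$. Choose an integer $k=O(1)$, $k\geq1$, such that every $T(J,\Gamma)$ is $O(\varepsilon^{1-k})$. Sums over $J$ below range over nonempty subsets of $A$.

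**Step 1: a multiple of all earlier atoms.** Take a real polynomial $\tilde f=f_A+O(\varepsilon)$ of degree $m$ and set
$$F=\tilde f+\sum_J(-1)^{|J|+1}\Big(p_{A\setminus J}-\int_J\tilde f\Big).$$
Under $\int_j$, the terms $J$ and $J\cup\{j\}$ cancel whenever $j\notin J$, leaving only the term $\{j\}$. Hence $\int_jF=p_{A\setminus j}$. Also $F=f_A+O(\varepsilon)$.

By (I3) there is a real polynomial $b(v_A)$ of degree $m$ with $1-\Delta b=O(\varepsilon)$. Then
$$G=F\big(1-(1-\Delta b)^k\big)$$
is divisible by $\Delta$, and $G-F=O(\varepsilon^k)$.

**Step 2: restoring the marginals.** Put $h_J=p_{A\setminus J}-\int_JG=\int_J(F-G)$ and
$$P=G+\sum_J(-1)^{|J|+1}h_J\,T(J,\emptyset).$$
Since $h_J=O(\varepsilon^k)$, we have $P=f_A+O(\varepsilon)$. Lemma 7 gives
$$\int_jh_J\,T(J,\emptyset)=h_{J\cup\{j\}}\prod_{\rho\text{ meets }J,\text{ misses }j}t^0_\rho .$$
The same cancellation as in Step 1 shows that $\int_jP=\int_jG+h_{\{j\}}=p_{A\setminus j}$.

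**Step 3: divisibility.** Let $\nu=(W,\Omega)$ be admissible with $B\subsetneq A$. If $J$ meets $B$, some atom of $\Omega$ meets both $J$ and $W$, and Lemma 7 removes the term $J$ from $Z_\nu(P)$. Therefore
$$Z_\nu(P)=\int_W\frac G{\rho_\Omega}+\sum_{J\cap B=\emptyset}(-1)^{|J|+1}\Big(Z_\nu(p_{A\setminus J})-\int_{W\cup J}\frac G{\rho_\Omega}\Big)\prod_{\rho\text{ meets }J,\text{ misses }W}t^0_\rho. \tag{3}$$
Here $G/\rho_\Omega\in\mathcal R$. By (A2) and (I2), the right side also equals the true integral $\int_WP/\rho_\Omega$.

Let $M_\nu$ be the product of the atoms of $\mathcal A$ that miss $W$ and divide $Z_\nu(P)$, each taken once. By coprimality, $M_\nu$ divides $Z_\nu(P)$. We claim that
$$Z_\nu(p_{A\setminus y})\text{ divides }M_\nu\quad\text{for every }y\in A\setminus B. \tag{4}$$

By (A3) or (I2), $Z_\nu(p_{A\setminus y})$ is a product of distinct atoms of $\mathcal A$. Let $\delta$ be one of them. It misses $W$ by Lemma 11(a). So it divides $G/\rho_\Omega$ and the first term of (3). Now consider the term $J$.

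- If $\delta$ meets $J$, the term contains the multiple $t^0_\delta$ of $\delta$.
- If $\delta$ misses $J$, it divides $\int_{W\cup J}G/\rho_\Omega$. It also divides $\int_JZ_\nu(p_{A\setminus y})=Z_\nu(p_{A\setminus(J\cup\{y\})})$. This last value equals $Z_\nu(p_{A\setminus J})$ if $y\in J$, and divides it by (I2) otherwise.

Thus $\delta$ divides every term of (3), which proves (4).

**Step 4: new atoms.** For each admissible probe $\mu=(W_\mu,\Omega_\mu)$ with base properly contained in $A$, create a phase $\theta_\mu$ of scope $A\setminus W_\mu$. This scope is nonempty by (A1). Order the new phases by increasing size of scope. With $\eta=\varepsilon^k$, define
$$p_A=P+\sum_\mu H_\mu,\qquad H_\mu=2\eta\cos\theta_\mu\;M_\mu\,T(W_\mu,\Omega_\mu).$$
Each $H_\mu$ is $O(\varepsilon)$, so $p_A=f_A+O(\varepsilon)$ is positive for large $m$.

We have $\int_jH_\mu=0$ for all $j\in A$. If $j\notin W_\mu$, the phase $\theta_\mu$ is averaged. If $j\in W_\mu$, then by (A1) some atom of $\Omega_\mu$ meets $\{j\}$, and Lemma 7 gives zero. Hence $p_A$ has the required marginals.

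Next we evaluate the probe $\nu=(W,\Omega)$ on $H_\mu$. Write $\nu\le\mu$ if $W\subseteq W_\mu$ and $\Omega$ is the set of atoms of $\Omega_\mu$ that meet $W$. If $W\not\subseteq W_\mu$, then $\theta_\mu$ is averaged and the value is zero. Otherwise Lemma 7 gives zero unless $\nu\le\mu$, and in that case
$$Z_\nu(H_\mu)=2\eta\cos\theta_\mu\;M_\mu\prod_{\rho\text{ meets }W_\mu,\text{ misses }W}t_\rho^{[\rho\in\Omega_\mu]}. \tag{5}$$
Formal and true integration agree in all these cases.

We check that $M_\nu$ divides (5). Let $\delta$ be one of its atoms. If $\delta$ meets $W_\mu$, it divides the last product. If it misses $W_\mu$, then
$$Z_\mu(P)=E_{W_\mu}\Big(\frac{Z_\nu(P)}{\rho_{\Omega_\mu\setminus\Omega}}\Big)=\delta\cdot E_{W_\mu}\Big(\frac{Z_\nu(P)/\delta}{\rho_{\Omega_\mu\setminus\Omega}}\Big)\in\delta\mathcal R$$
by Lemma 11(c). Hence $\delta$ divides $M_\mu$.

For $\mu=\nu$, expression (5) is $2\eta\cos\theta_\nu\,M_\nu$. Every other $\mu\ge\nu$ has $W_\mu\supsetneq W$, so $\theta_\mu$ precedes $\theta_\nu$. Consequently
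$$Z_\nu(p_A)=M_\nu\,(a+2\eta\cos\theta_\nu),$$
where $a\in\mathcal R$ is real-valued, is free of the variables outside $A\setminus W$, and involves only earlier phases. We take the bracket as the new atom.

This atom equals $M_\nu^{-1}\int_Wp_A/\rho_\Omega$. By the estimates for $p_A$ and the earlier atoms, it is within $O(\varepsilon)$ of a member of $\mathcal G$, and hence positive for large $m$. The degree bounds follow from the displayed formulas, since $k$ and $|\mathcal A|$ are $O(1)$. Together with (4), this establishes (I1)–(I3).

### A.4 Every program is covered: Proposition 8

*Proof.* Put $p=p_V$. By (I1) its marginals are the $p_A$. Fix a program. At any time, let $\Omega_i$ be the set of atoms meeting $W$ in the factors dropped so far at variables $\prec i$. Let $B_i$ be the union of their scopes. We prove the following statement by induction along $\prec$.

> Whenever $i$ is active, $c_i$ is a product of distinct atoms with stages contained in $(V_{\preceq i}\setminus W)\cup B_i$. One of them has scope $V_{\preceq i}\setminus W$.

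Assume it for all $k\prec i$ at all times. By Lemma 11(a), each atom of $c_k$ has scope inside $V_{\preceq k}\setminus W$. That scope contains $k$, since otherwise the atom would divide $\int_kc_k=1$. So $k$ is the last element of the scope. In particular, factors at different variables, whether active or dropped, share no atom.

Fix a time at which $i$ is active, and write $\Omega=\Omega_i$ and $B=B_i$. We show that $\nu=(W\cap B,\Omega)$ is admissible. This is clear if $\Omega=\emptyset$, so assume otherwise.

*Condition (A1).* Suppose $\delta\in\Omega$ was dropped with $c_z$, at a time when the marginalized set was $W'\subseteq W$. The atom of $c_z$ with scope $V_{\preceq z}\setminus W'$ also meets $W$, because its scope contains that of $\delta$. Hence
$$V_{\preceq z}\setminus W'\subseteq B. \tag{6}$$
The set $\Omega_z$ at that time is contained in $\Omega$, so its base is contained in $B$. The induction hypothesis now places the stage of $\delta$ inside $B$.

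*Conditions (A2) and (A3).* Let $z$ be the last element of $B$. Some atom of $\Omega$ was dropped with $c_z$, so (6) gives $V_{\preceq z}\setminus B\subseteq W$.

Apply (1) at $z$. This identity also holds with formal integration, by the same induction on moves. Indeed, its right side is always in $\mathcal R$, and every dropped factor is a product of atoms.

The variables in $V_{\preceq z}\setminus B$ occur in no atom of $\omega_z$, so integrating them replaces $p_{V_{\preceq z}}$ by $p_B$. Moving the atoms that miss $W$ to the other side gives
$$Z_\nu(p_B)=\int_{W\cap B}\frac{p_B}{\rho_\Omega}=\frac{\omega_z}{\rho_\Omega}\prod_{k\in S,\,k\prec z}c_k.$$
The right side is a product of distinct atoms. The left side involves only phases with stages inside $B$. By Lemma 11(a), those atoms have stages inside $B$ too. Thus $\nu$ is admissible.

Finally, let $A=(V_{\preceq i}\setminus W)\cup B$. Divide (1) at $i$ by (1) at its predecessor, read as $1=1$ if there is none. The dropped atoms missing $W$ cancel, and we get
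$$c_i=Z_\nu(p_A)\big/Z_\nu(p_{A\setminus i}).$$
Since $i\in A\setminus B$, (I2) says that the denominator divides the numerator. Both are products of distinct atoms, so by Lemma 11 the quotient is one too. It contains the atom of stage $A$, whose scope is $V_{\preceq i}\setminus W$. This completes the induction. The estimates are (I3). □

## B From Phases to Circuits

We first make the angles functions of the variable that carries them, while preserving finitely many integrals. The argument is in the spirit of Seymour & Zaslavsky (1984).

**Lemma 12** (Removing the angles). *Let $F:[0,1]\times\mathbb R^L\to\mathbb R^n$ be Lipschitz and $2\pi$-periodic in each angle. Suppose its components are linearly independent, and that its mean over the angles is zero for each $v$. Then some polynomial map $\Phi:[0,1]\to\mathbb R^L$ satisfies $I(\Phi):=\int_0^1F(v,\Phi(v))\,dv=0$.*

*Proof.* For $\lambda\ne0$, the continuous function $v\mapsto\max_\theta\lambda\cdot F(v,\theta)$ is non-negative and not identically zero. Hence $\lambda\cdot I(\Phi)>0$ for some step function $\Phi$. By compactness of the unit sphere, finitely many step functions $\Phi_l$ serve all $\lambda$. So $0$ is interior to the convex hull of the $I(\Phi_l)$. On a small closed ball $\mathbb B$ about $0$, we can therefore choose probability weights $w_l(y)$ continuously with $\sum_lw_l(y)I(\Phi_l)=y$.

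Cut $[0,1]$ into $N$ equal intervals, and cut each of these in the proportions $w_l(y)$. Let $\Phi^y$ follow $\Phi_l$ on the $l$-th parts. Then $I(\Phi^y)\to y$ uniformly on $\mathbb B$ as $N\to\infty$. Fix a large $N$.

The map $y\mapsto\Phi^y$ is continuous into $L^2$, so its image is compact. On this image, the orthogonal projections $\Pi_M$ onto polynomials of degree $M$ converge uniformly to the identity. Moreover, $I$ is Lipschitz on $L^2$. For large $M$, the continuous map $y\mapsto y-I(\Pi_M\Phi^y)$ therefore sends $\mathbb B$ into itself. At a Brouwer fixed point, $I(\Pi_M\Phi^y)=0$. □

*Proof of Theorem 4.* Take $p$ from Proposition 8. Let $\mathcal Q$ consist of $p$ and all functions formed from it by programs or by ID, including all integrands. Each is obtained from factors by $O(1)$ products and integrals. So each lies in $\mathcal R$, with degree $O(m)$ in $v$ and $O(1)$ in the angles.

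**Accuracy.** We have $|\log p-\log f|=O(\varepsilon_m)$. Integration does not increase the uniform error of a logarithm, and products and quotients at most add such errors. Every $Q\in\mathcal Q$ is thus within $O(\varepsilon_m)$ of its counterpart for $f$. In particular, it lies between two positive constants.

**Non-negative weights.** Substitute $v_j=(1+\cos\varphi_j)/2$. Then $\mathcal Q$ lies in a space $\mathcal T$ of trigonometric polynomials in $L_0=O(1)$ angles. The degree bound $n_l\geq1$ in the $l$-th angle is $O(m)$ for the $\varphi_j$ and $O(1)$ for the others.

For a large integer $\Lambda$, let $K_l$ be a Jackson kernel of degree at most $\Lambda n_l$. It is non-negative, has mean one, and has first absolute moment $O(1/(\Lambda n_l))$. Let $\mathcal K$ be convolution with $\prod_lK_l$. Bernstein's inequality $\|\partial_lQ\|_\infty\le n_l\|Q\|_\infty$ gives $\|\mathcal K-\mathrm{Id}\|=O(L_0/\Lambda)$ on $\mathcal T$.

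For a sufficiently large constant $\Lambda$, the Neumann series shows that $\tilde Q=\mathcal K^{-1}Q$ is positive for all $Q\in\mathcal Q$. The convolution $Q=\mathcal K\tilde Q$ is computed exactly on the uniform grid with $(\Lambda+1)n_l+1$ points in angle $l$. This expresses $Q$ as a positive combination of $O(m^d)$ products of shifted kernels.

Average this expression over the sign changes of the $\varphi_j$. The function $Q$ is unchanged, and the kernels in $\varphi_j$ become non-negative polynomials in $v_j$. Grouping kernels by variable gives a flat PC with $O(m)$ leaves per enlarged variable. The leaves do not depend on $Q$.

**Returning to the original variables.** For each $j$, consider the real span of $v_j^k\cos(\alpha\cdot\theta)$ and $v_j^k\sin(\alpha\cdot\theta)$. Here $\theta$ lists the angles of variable $j$, the integer vector $\alpha$ is nonzero, and $k,\alpha$ obey the degree bounds of $\mathcal Q$. Apply Lemma 12 to a basis of this span, obtaining $\Phi_j$.

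Let $Q^*$ be the result of substituting $\Phi_j(v_j)$ for the angles of every variable $j$. Substitution preserves products, quotients, positivity and uniform bounds. By the choice of $\Phi_j$,
$$\int_0^1Q^*\,dv_j=\Big(\int_jQ\Big)^*$$
for every polynomial within the degree bounds. Hence $q=p^*$ is a positive analytic density. By induction on the operations, each program and each run of ID produces $Q^*$ on $q$ wherever it produces $Q$ on $p$. The substituted leaves are non-negative and analytic. This proves all three claims. □

*Proof of Corollary 5.* Use trigonometric polynomials in $2\pi v_j$ throughout Appendix A. The ring remains a unique factorization domain, and the approximation rates are the same. Let $n=O(m)$ and $r=O(1)$ bound the degrees in $v_j$ and in the angles.

Replace the $l$-th angle of variable $j$ by $2\pi N_lv_j$, where $N_l=(2n+1)(2r+1)^{l-1}$. This is Kronecker's substitution. A frequency $k+\sum_l\alpha_lN_l$ with $|k|\le n$ and $|\alpha_l|\le r$ vanishes only if $k$ and all $\alpha_l$ do. So the substitution preserves the integrals, and the resulting degrees are $O(m)$.

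Finally, $q(v_A\mid v_B)$ is a product of initial factors for an order that starts with $B$ and continues with $A$. □

## C Proofs of the Negative Results

### C.1 Weak determinism: Theorem 9

*Proof idea.* The circuit partitions its support into few rectangles on which its $D$-marginal factorizes. The target is close to a product only on rectangles of small volume.

*Proof.* **Rectangles.** Integrate out the variables outside $D$ at the leaves, and absorb constants into the weights. At each sum, merge children that now compute the same function. The result computes $q_D$, and the children of each sum have disjoint supports. Make all products binary, at a constant factor in size.

Every point of the support now has a unique parse tree of positive value. Walk down this tree, entering a child of largest scope at each product, with ties broken by a fixed rule. Stop at the first node $g$ whose scope has at most $2n/3$ variables. That scope has more than $n/3$ variables.

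Replace the coordinates in the scope of $g$ by any other point in the support of $g$. Keeping the rest of the parse tree gives a positive parse tree, which must be the unique one for the new point. So the points whose walk stops at $g$ form a rectangle $A\times B$, on which $q_D$ is a product $g(a)h(b)$. These rectangles partition the support, and there is at most one per node.

**Accurate rectangles are small.** Suppose the mean of $|q_D/f_D-1|$ over a rectangle of positive volume is at most $\delta$, where $\delta$ is small. Let $L$ and $R$ be the variables of $A$ and $B$, exchanged if necessary so that $r=|L|\le|R|$. Then $r\ge\lceil n/3\rceil$.

Draw $r+2$ points $a_i$ from $A$ and $r+2$ points $b_j$ from $B$, uniformly and independently. By Markov's inequality, with probability at least $1/2$ the relative error is $O(\delta)$ at all pairs $(a_i,b_j)$. Mixed differences of $\log q_D$ vanish on the rectangle. On this event we therefore have
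$$(a_i-a_{i'})^\top\Theta_{LR}(b_j-b_{j'})=O(\delta)\quad\text{for all indices}. \tag{7}$$

For $r+2$ points in $\mathbb R^r$, define their *spread* as the largest absolute determinant of the $r$ edge vectors from one vertex of a simplex on $r+1$ of them. Taking determinants in (7) shows that the spreads of $(a_i)$ and $(\Theta_{LR}b_j)$ have product $O(\delta^r)$.

By Cramer's rule, the point omitted from a maximizing simplex has coordinates in $[-1,1]^r$ in the frame of those edge vectors. If the spread is at most $t$, some point therefore lies in a set of volume at most $2^rt$ determined by the others. For independent points with density at most $\kappa$, this has probability at most $(r+2)2^r\kappa t$.

The $a_i$ have density at most $1/\mathrm{vol}(A)$. All square submatrices of the Cauchy matrix $\Theta$ are nonsingular, so $\Theta_{LR}$ has rank $r$. Since $B$ lies in a cube, the $\Theta_{LR}b_j$ have density $O(1/\mathrm{vol}(B))$. With probability greater than $1/2$, the two spreads are thus at least constant multiples of $\mathrm{vol}(A)$ and $\mathrm{vol}(B)$. This event intersects the event (7), so
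$$\mathrm{vol}(A\times B)=O(\delta^r)=O(\delta^{\lceil n/3\rceil}).$$

**Counting.** Let $c_0=\min f_D>0$ and $\delta=4\varepsilon/c_0$. We have $\|q_D-f_D\|_1\le\varepsilon$. Hence the rectangles with mean relative error above $\delta$ have total volume at most $1/4$. For small $\varepsilon$, so does the complement of the support. The remaining rectangles cover volume at least $1/2$, so there are $\Omega(\varepsilon^{-\lceil n/3\rceil})$ of them. □

### C.2 Conditional effects: Theorem 10

We use the unit theorem of Rosenlicht (1961): a nowhere vanishing regular function on a product of two irreducible complex affine varieties is a product of regular functions on the two factors.

*Proof.* Put $R(x,y)=q(y\mid do(x))/q(y\mid x)$, which is continuous and positive. Bayes' rule gives
$$R=\int_zq(z\mid x,y)\frac{q(z)}{q(z\mid x)},\qquad \frac1R=\int_zq(z\mid do(x),y)\frac{q(z\mid x)}{q(z)}.$$

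A circuit is a finite sum of products of univariate functions. As functions of $y$, the two conditionals therefore range over finite-dimensional spaces. The weights in the integrals do not involve $y$, so $R$ and $1/R$ have finite rank. Write
$$R=\langle a(x),b(y)\rangle,\qquad 1/R=\langle a'(x),b'(y)\rangle.$$

Let $\mathcal X$ and $\mathcal Y$ be the complex Zariski closures of the images of $(a,a')$ and $(b,b')$. The identity $\langle a,b\rangle\langle a',b'\rangle=1$ extends to $\mathcal X\times\mathcal Y$. Apply Rosenlicht's theorem to each pair of irreducible components. This gives finite covers $\{X_i\}$ and $\{Y_j\}$ of $[0,1]$ such that $R$ factorizes on each $X_i\times Y_j$.

For $x,x'\in X_i$, the continuous function $y\mapsto R(x,y)/R(x',y)$ takes finitely many values, so it is constant. For any $y,y'$, the continuous function $x\mapsto R(x,y)/R(x,y')$ is then constant on each $X_i$, so it too is constant. Hence $R=\alpha(x)\beta(y)$.

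This factorization passes to positive uniform limits. Let $\phi(t)=2t-1$ and
$$f(z,x,y)=\big(1+\tfrac12\phi(z)\phi(x)\big)\big(1+\tfrac12\phi(z)\phi(y)\big).$$
Then $f(y\mid do(x))=1$, whereas $f(y\mid x)=1+\phi(x)\phi(y)/12$ does not factorize. So $f$ is not such a limit. □
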